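\documentclass[review]{elsarticle}

\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\GM}{\mathcal{G}_M}

\begin{document}

\begin{frontmatter}

\title{On undoing unknown stopping rules in a long series of group sequential trials with normal outcomes and bounded effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sample mean after a group sequential trial may be biased, and the classical corrections require the stopping rule. When many trials are combined, the bias does not average out, and the rules are often unknown. We consider $R$ consecutive trials with normal outcomes of known variance, independent effects with a common unknown law, and lengths between $m$ and $\kappa m$, with $\kappa$ fixed. Each trial has its own unknown stopping rule, which may depend on all earlier trials, and reports only its length and its sample mean. Suppose that $R$ is large and that the effects are bounded by $c\sqrt{\log R}$ standard errors, for a small constant $c=c(\kappa)$. It is shown that a single randomized transformation turns the reports into a data set whose law is within total variation distance $R^{-1/11}$ of that of $R$ independent trials of fixed length $m$. Hence every fixed-sample method of inference on the law of the effects carries over. The same holds, up to a constant factor, in the normal random-effects model with parameters in a bounded set. For bounded effects and prespecified rules, it is also shown that, in each decision problem about the law of the effects with bounded loss, one procedure attains, up to $R^{-1/11}$, the minimax risk of an oracle who knows the rules and the raw data. The order $\sqrt{\log R}$ in the first result is optimal. In contrast, for each nondegenerate bounded law of the effects, some stopping rule makes all averages of the sample means with nonnegative weights determined by trial length inconsistent.
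\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:Intro}

We fix $\sigma>0$, $\kappa\geq 1$, and natural numbers $m\leq n\leq\kappa m$, and we consider $R$ trials, numbered in the order in which they are run. Trial $r$ has an effect $\mu_r$, outcomes $X_{r,1},X_{r,2},\ldots$, and a random length $N_r$. These are $\mathcal{F}_r$-measurable for a filtration $(\mathcal{F}_r)_r$, which describes the history of the series. Our assumptions are as follows:
\begin{itemize}
\item[(a)] given $\mathcal{F}_{r-1}$, the standardized effect $\theta_r=\sqrt{m}\,\mu_r/\sigma$ has a law $G$ which is the same for all $r$, and, given also $\mu_r$, the outcomes of trial $r$ are independent with law $N(\mu_r,\sigma^2)$,
\item[(b)] $m\leq N_r\leq n$,
\item[(c)] $N_r$ is obtained by applying a stopping rule to the outcomes of trial $r$. The rule may be selected on the basis of $\mathcal{F}_{r-1}$, and may use a randomization that is independent of the effect and the outcomes of trial $r$.
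\end{itemize}
We call the sequence of rules the {\em design}. It is {\em prespecified} if the rules do not depend on the history. Put $K_{r,j}=\sum_{i=1}^j X_{r,i}$. Every trial reports $N_r$ and its sample mean $\widehat{\mu}_r=K_{r,N_r}/N_r$, and nothing else. The analyst knows $\sigma$, $m$, $\kappa$, and the order of the trials, does not know the design, and wants to draw conclusions about $G$.

Condition (c) covers the generic rule of Berckmoes, Ivanova, and Molenberghs \cite{BIM18}, which stops at an interim analysis $m_i$ with probability $\psi_{m_i}(K_{r,m_i})$. In particular, it covers the Pocock and O'Brien--Fleming boundaries. It also allows informal futility decisions, continuous monitoring, and investigators who adapt their rule to the earlier literature.

For one trial with a fixed number of interim analyses, the first of which is at $m$, it is shown in \cite{BIM18} that the bias of the sample mean is $O(1/\sqrt{m})$, and that this order is attained. Thus the bias is comparable to the standard error of one trial, but it can dominate the standard error of an average of many trials. The corrections in \cite{W86} and \cite{EF90} are computed from the stopping rule, so they are not available here. The effect of early stopping on meta-analysis has been debated at length (\cite{HFP92,B10,SM13}), as has the dependence of trials on their predecessors (\cite{SG19}). If all trials share the same effect, Wald's identity justifies weighting by length, see e.g.\ \cite{L26}. We will see that such weighting does not solve the problem if the effects vary.

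The stopping rule does not enter the likelihood. This fact underlies the stopping rule principle (\cite{BW88}) and the likelihood arguments in \cite{MKA14} and \cite{BIM18}. In the work closest to ours, Adusumilli, Gu, and Tao \cite{AGT26} use it to identify $G$ and to obtain empirical Bayes regret guarantees without knowledge of the rules. Their analysis of the nonparametric maximum likelihood estimator assumes independent experiments. However, the sampling distribution of a likelihood-based statistic does depend on the rules, and hence so do levels, coverage probabilities, and risks. It is therefore natural to ask how much of frequentist inference remains available when the rules are unknown.

We answer this question for large $R$ and for $G$ supported on $[-M,M]$, where $M=c\sqrt{\log R}$ and $c>0$ depends only on $\kappa$. Our main result, Theorem \ref{thm:Main}, states that the stopping can be undone. There is one Markov kernel which maps the reports to $Y=(Y_1,\ldots,Y_R)$ in such a way that, for every such $G$ and every design,
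\begin{equation}
d_{TV}\left(Y,\big(G*N(0,1)\big)^{\otimes R}\right)\leq R^{-1/11}.\label{eq:Main}
\end{equation}
Here $d_{TV}$ is the total variation distance. The second law in (\ref{eq:Main}) is that of the standardized sample means of $R$ independent trials of fixed length $m$. So any fixed-sample analysis may be applied to $Y$, and all its error probabilities are preserved up to $R^{-1/11}$. Theorem \ref{thm:Normal} extends this, up to a constant factor, to a class that contains the normal random-effects model with bounded parameters. For $G$ supported on $[-M,M]$ and prespecified designs, Theorem \ref{thm:Oracle} recovers the information collected after the first $m$ outcomes as well: for any bounded loss, ignorance of the design raises the minimax risk by at most $R^{-1/11}$. This is a frequentist form of the stopping rule principle.

The proofs use several known ideas. We describe a normal mixture by finitely many moments, as in e.g.\ \cite{WY20}. The use of a pilot estimate and of a local exponential family is due to Le Cam (\cite{LC86}), and regenerating a sample from a sufficient statistic is also the basis of sample amplification (\cite{AGH24}). The main difficulty is that, under (c), the total information is random and may be correlated with the score. Predictable weights were used against this phenomenon in linear regression by Deshpande et al.\ \cite{DMS18}. There, the information in an observation is known before its weight is chosen, which is not the case here. We use a feedback recursion that makes the drift of the weighted score independent of the design, while its variance essentially never exceeds the fixed-sample variance.

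Section \ref{sec:Red} reduces the problem to a finite dimension, and section \ref{sec:Pilot} provides a pilot estimate. In section \ref{sec:Rec}, we show how a series of trials can be rebuilt from one normal vector. The stopping rules are undone in section \ref{sec:Undo}, and the comparison with the oracle follows in section \ref{sec:Oracle}. Section \ref{sec:Limits} shows that neither the order of $M$ nor the consecutive nature of the trials can be relaxed in (\ref{eq:Main}). Weighted sample means are treated in section \ref{sec:Weights}, and section \ref{sec:Con} lists limitations and open questions.

\section{A finite-dimensional reduction}\label{sec:Red}

The standardized sums $K_{r,j}/(\sigma\sqrt{m})$ are the values at the times $j/m$ of a Brownian motion $B_r$ with drift $\theta_r$. We work in the larger model in which a {\em rule} $\tau$ is any randomized stopping time $T$ of such a process $B$ with values in $[1,\kappa]$. The {\em record} of a trial consists of $T$, the path up to $T$, and the randomization. Its {\em summary} is $Z=(T,B(T))$, which is equivalent to the length and the sample mean.

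We write $P_G^\tau$ and $\E_G^\tau$ for the law of the record and the associated expectation, and use the subscript $0$ for zero drift. By optional stopping of the exponential martingale,
\begin{equation}
\frac{dP_G^\tau}{dP_0^\tau}=h_G(Z),\qquad\text{where}\quad h_G(t,s)=\int e^{\theta s-\theta^2t/2}\,dG(\theta).\label{eq:Lik}
\end{equation}
Given $\mathcal{F}_{r-1}$, the record of trial $r$ has law $P_G^{\tau_r}$, where $\tau_r$ is the rule selected for that trial.

Let $0<\gamma<1/100$, and put
\begin{gather*}
\Lambda=R^\gamma,\qquad \delta=\frac{\gamma^2}{400\kappa},\qquad d=\lceil\delta\log R\rceil,\qquad q=e^{-12/\delta},\qquad c=q\sqrt{\delta},\\
M=c\sqrt{\log R},\qquad R_0=\lceil R^{7/8}\rceil,\qquad \rho=R^{-2/5},\qquad \nu=R^{-1/10}.
\end{gather*}
Let $\GM$ be the set of probability measures on $[-M,M]$. Note that $M\leq q\sqrt{d}$.

In sections \ref{sec:Red} to \ref{sec:Oracle}, $R$ is assumed to be sufficiently large in terms of $\gamma$ and $\kappa$. We write $x\lesssim y$, or $x=O^*(y)$, if the norm of $x$ is at most $\Lambda^Cy$ for an absolute constant $C$. Thus powers of $\log R$ are absorbed. Only finitely many such constants occur, and we take for $\gamma$ an absolute constant so small that $C\gamma<1/200$ for each of them. An event holds {\em with high probability} (w.h.p.) if it fails with probability $O(R^{-2})$, uniformly in $G$ and the design. Matrices carry the operator norm and the usual order $\preceq$.

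We repeatedly use the Azuma--Hoeffding inequality, applied to each entry, in the following form. A sum of $k\leq R$ martingale differences in $\mathbb{R}^d$ or $\mathbb{R}^{d\times d}$, each of norm at most $y$, is $O^*(y\sqrt{k})$, except with probability $R^{-10}$.

Define polynomials $H_j$ by
$$e^{\theta s-\theta^2t/2}=\sum_{j=0}^\infty\left(\frac{\theta}{\sqrt{d}}\right)^jH_j(t,s).$$
Under zero drift, each $H_j(t,B(t))$ with $j\geq1$ is a martingale with mean $0$. The identity $\E_0[e^{\theta B(1)-\theta^2/2}e^{\theta'B(1)-\theta'^2/2}]=e^{\theta\theta'}$ shows that the variables $H_j(1,B(1))$ are orthogonal, with second moments $d^j/j!$. Put $H=(H_1,\ldots,H_d)$ and
\begin{gather*}
a(G)=\left(\int(\theta/\sqrt{d})^j\,dG(\theta)\right)_{j=1}^d,\qquad J_F=\E_0\left[\frac{HH^\top}{h_F}(1,B(1))\right],\\
\overline{h}(t,s)=e^{\sqrt{d}|s|+\kappa d},\qquad A=\left\{(t,s):1\leq t\leq\kappa,\ |s|\leq10\sqrt{\kappa\log R}\right\}.
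\end{gather*}
For $G\in\GM$, the $j$-th entry of $a(G)$ is at most $q^j$ in absolute value, so $|a(G)|\leq1$.

\begin{lem}\label{lem:Env}
Let $F,G\in\GM$, and let $\tau$ be a rule.
\begin{itemize}
\item[(i)] For $t\leq\kappa$, we have $|H_j|\leq\overline{h}$, $1/\overline{h}\leq h_G\leq\overline{h}$, and $|h_G-1-a(G)\cdot H|\leq R^{-12}\,\overline{h}$.
\item[(ii)] We have $\sqrt{d}\,\overline{h}\leq\Lambda$ on $A$, and $\E_0^\tau[d^2\overline{h}(Z)^4 1_{\{Z\notin A\}}]\leq R^{-20}$. In particular, $P_G^\tau[Z\notin A]\leq R^{-20}$.
\item[(iii)] We have $(2\Lambda)^{-1}\Id\preceq J_F\preceq2\Lambda^3\Id$.
\end{itemize}
\end{lem}

\begin{proof}
For complex $\theta$ with $|\theta|\leq\sqrt{d}$, the modulus of $e^{\theta s-\theta^2t/2}$ lies between $1/\overline{h}$ and $\overline{h}$. This gives the bounds on $h_G$ and, by Cauchy's estimate, the bound on $H_j$. The remainder in (i) is at most $\overline{h}\sum_{j>d}q^j\leq q^d\,\overline{h}\leq R^{-12}\,\overline{h}$.

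On $A$, we have $\log\overline{h}\leq(\gamma/2+\gamma^2/400+o(1))\log R$, which gives the first claim in (ii). Under zero drift, the maximal inequality gives $P_0^\tau[Z\notin A]\leq2R^{-50}$. Since $e^{8\sqrt{d}|B(t)|}$ is a submartingale, $\E_0^\tau[\overline{h}(Z)^8]\leq2e^{40\kappa d}\leq R$. The second claim follows by the Cauchy--Schwarz inequality, and the third by (\ref{eq:Lik}).

Let $u$ be a unit vector. Since $d^j/j!\geq1$ for $j\leq d$, we have $\E_0[(u\cdot H(1,B(1)))^2]\geq1$. By (ii), the complement of $A$ contributes at most $R^{-20}$ to this expectation and to $u^\top J_Fu$. On $A$, we have $|H|\leq\Lambda$ and $1/\Lambda\leq h_F\leq\Lambda$. This proves (iii).
\end{proof}

For $F,G\in\GM$ and a rule $\tau$, we define the {\em score}, the {\em local parameter}, and the {\em information} by
$$V_F=J_F^{-1/2}\frac{H}{h_F}1_A,\qquad\beta(G,F)=J_F^{1/2}\big(a(G)-a(F)\big),\qquad I_F^\tau=J_F^{-1/2}\,\E_0^\tau\left[\frac{HH^\top}{h_F}(Z)\right]J_F^{-1/2}.$$
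Only the last of these involves the rule.

\begin{lem}\label{lem:Score}
Write $V=V_F$, $\beta=\beta(G,F)$, and $I=I_F^\tau$. Then $|V|\leq\Lambda^3$, and
\begin{equation}
\left|h_G/h_F-1-\beta\cdot V\right|\leq R^{-11}\quad\text{on }A.\label{eq:Lin}
\end{equation}
Moreover, $\|I\|\lesssim1$ and $I\succeq\Id$, with equality for the rule $T=1$. Finally,
\begin{equation}
\E_G^\tau[V(Z)]=I\beta+O(R^{-10}),\qquad\E_G^\tau[V(Z)V(Z)^\top]=I+O^*(|\beta|+R^{-10}).\label{eq:Mom}
\end{equation}
\end{lem}

\begin{proof}
The bound on $V$ and (\ref{eq:Lin}) follow directly from Lemma \ref{lem:Env}.

For $u\in\mathbb{R}^d$, the process $u\cdot H(t,B(t))/h_F(t,B(t))$ is a square integrable martingale under $F$, since its numerator is a martingale under zero drift and its denominator is the density process. Its square is a submartingale, and $T\geq1$. Hence $\E_0^\tau[(u\cdot H)^2/h_F]\geq u^\top J_Fu$, that is, $I\succeq\Id$. Equality for $T=1$ is the definition of $J_F$.

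Optional stopping gives $\E_0^\tau[H(Z)]=0$. By Lemma \ref{lem:Env}(ii) and (iii), it follows that $\E_F^\tau[V]=O(R^{-19})$ and $\E_F^\tau[VV^\top]=I+O(R^{-19})$. In particular, $\|I\|\lesssim1$. For (\ref{eq:Mom}), write $\E_G^\tau[\,\cdot\,]=\E_F^\tau[\,\cdot\,h_G/h_F]$, recall that $V$ vanishes outside $A$ and that $|\beta|\lesssim1$, and insert (\ref{eq:Lin}).
\end{proof}

\section{A pilot estimate}\label{sec:Pilot}

Let $\mathcal{N}$ be a finite subset of $\GM$ such that each point of $a(\GM)$ is within distance $R^{-10}$ of $a(\mathcal{N})$. We define the {\em pilot estimate} $F$ to be the first element of $\mathcal{N}$, in a fixed order, for which
\begin{equation}
\sup_{|\theta|\leq M}\ \sum_{r=1}^{R_0}\frac{h_{\delta_\theta}(Z_r)}{h_F(Z_r)}\leq R_0+1,\label{eq:Grad}
\end{equation}
where $\delta_\theta$ is the point mass at $\theta$. If there is no such element, $F$ is the first element of $\mathcal{N}$. Condition (\ref{eq:Grad}) is an approximate form of Lindsay's characterization of the nonparametric maximum likelihood estimator (\cite{L83}).

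\begin{lem}\label{lem:Pilot}
For each $G\in\GM$ and each design, $|\beta(G,F)|\leq\rho$ w.h.p.
\end{lem}

\begin{proof}
W.h.p., $Z_1,\ldots,Z_{R_0}\in A$, and we work on this event. The map $G'\mapsto\sum_{r\leq R_0}\log h_{G'}(Z_r)$ has a maximizer $\widehat{G}$ on the compact convex set $\GM$. Differentiation in the direction of $\delta_\theta$ gives $\sum_{r\leq R_0}h_{\delta_\theta}(Z_r)/h_{\widehat{G}}(Z_r)\leq R_0$. If $F'\in\mathcal{N}$ and $|a(F')-a(\widehat{G})|\leq R^{-10}$, then $h_{\widehat{G}}/h_{F'}\leq1+R^{-9}$ on $A$, by (\ref{eq:Lin}). So $F'$ satisfies (\ref{eq:Grad}), and therefore so does $F$.

Put $x_r=h_F(Z_r)/h_G(Z_r)$. Integrating the sum in (\ref{eq:Grad}) with respect to $G$ gives $\sum_r1/x_r\leq R_0+1$. Since $x_r\leq\Lambda^2$,
\begin{equation}
\Lambda^{-2}\sum_r(x_r-1)^2\leq\sum_r\left(x_r+\frac{1}{x_r}-2\right)\leq1+\sum_r(x_r-1).\label{eq:Basic}
\end{equation}
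By (\ref{eq:Lin}), with the roles of $F$ and $G$ interchanged, $x_r-1=\beta'\cdot V_G(Z_r)+O(R^{-11})$, where $\beta'=\beta(F,G)$. The function $V_G$ is not random. Lemma \ref{lem:Score}, applied to the pair $(G,G)$, and the Azuma--Hoeffding inequality show that w.h.p.
$$\Big|\sum_rV_G(Z_r)\Big|\lesssim\sqrt{R_0}\qquad\text{and}\qquad\sum_rV_G(Z_r)V_G(Z_r)^\top\succeq\frac{R_0}{2}\Id.$$
Hence (\ref{eq:Basic}) yields $R_0|\beta'|^2\lesssim1+\sqrt{R_0}|\beta'|$, so that $|\beta'|\lesssim R^{-7/16}$. By Lemma \ref{lem:Env}(iii), $|\beta(G,F)|\lesssim|\beta'|$. As $7/16-2/5>1/200$, the lemma follows.
\end{proof}

\section{Rebuilding a series of trials from a normal vector}\label{sec:Rec}

Pinsker's inequality gives, for normal laws on $\mathbb{R}^d$ with $\Gamma\succeq\lambda\Id$,
\begin{equation}
d_{TV}\big(N(x,\Gamma),N(x',\Gamma')\big)\leq C\left(\frac{|x-x'|}{\sqrt{\lambda}}+\frac{\sqrt{d}\,\|\Gamma-\Gamma'\|}{\lambda}\right),\label{eq:Gauss}
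\end{equation}
with $C$ an absolute constant. The next lemma is a version of Lindeberg's method for martingales, in the spirit of \cite{B82}. It does not require the conditional variance to stabilize, because the missing variance is supplied by independent noise.

\begin{lem}\label{lem:CLT}
Let $\xi_1,\ldots,\xi_k$, with $k\leq R$, be martingale differences in $\mathbb{R}^d$ with $|\xi_r|\lesssim R^{-1/2}$, and let $Q$ be the sum of their conditional covariance matrices. Let $\Delta$ be a random vector, $\Gamma\succeq\nu\Id$ a random matrix, and $\zeta$ a standard normal vector that is independent of the filtration, $\Delta$, and $\Gamma$. Suppose that, for a nonrandom symmetric matrix $\Sigma$, w.h.p.
$$|\Delta|\lesssim R^{-3/20}\qquad\text{and}\qquad\|Q+\Gamma-\Sigma\|\lesssim R^{-1/4}.$$
Then
$$d_{TV}\Big(\sum_r\xi_r+\Delta+\Gamma^{1/2}\zeta,\ N(0,\Sigma)\Big)\lesssim R^{-1/10}.$$
\end{lem}

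\begin{proof}
Let $\Sigma_r$ be the conditional covariance matrix of $\xi_r$, and put $\Gamma_r=\Sigma-\sum_{i\leq r}\Sigma_i$. This sequence is predictable and decreasing, and w.h.p.\ $\Gamma_k\succeq(\nu/2)\Id$. Replace $\xi_r$ by $0$ from the first index on at which $\Gamma_r\succeq(\nu/2)\Id$ fails. W.h.p.\ this changes nothing, so we may assume that the inequality always holds.

By (\ref{eq:Gauss}), applied conditionally on everything but $\zeta$, replacing $\Delta+\Gamma^{1/2}\zeta$ by $\Gamma_k^{1/2}\zeta$ changes the law by
$$O^*\big(R^{-3/20}\nu^{-1/2}+R^{-1/4}\nu^{-1}\big)=O^*(R^{-1/10}).$$

Let $f$ be a Borel map of $\mathbb{R}^d$ into $[0,1]$, and put $u(x,\Gamma')=\E[f(x+\Gamma'^{1/2}\zeta)]$ for nonrandom $\Gamma'$. If $\Gamma'\succeq(\nu/2)\Id$, differentiation of the normal density shows that the third derivatives of $u(\cdot,\Gamma')$ in unit directions are $O(\nu^{-3/2})$. With $S_r=\sum_{i\leq r}\xi_i$, the number $u(S_{r-1},\Gamma_{r-1})$ is the mean of $u(S_{r-1}+\Sigma_r^{1/2}\zeta',\Gamma_r)$ over an independent standard normal vector $\zeta'$. Given the past, $\xi_r$ and $\Sigma_r^{1/2}\zeta'$ have the same first two moments, and their third absolute moments are $O^*(R^{-3/2})$. Taylor's formula gives
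$$\left|\E[u(S_r,\Gamma_r)]-\E[u(S_{r-1},\Gamma_{r-1})]\right|\lesssim R^{-3/2}\nu^{-3/2}.$$
Summing over $r$, we find that $\E[f(S_k+\Gamma_k^{1/2}\zeta)]$ differs from $u(0,\Sigma)$ by $O^*(R^{-7/20})$.
\end{proof}

\begin{thm}\label{thm:Rec}
Fix $F\in\GM$ and a prespecified design $\tau_1,\ldots,\tau_R$, and put $\overline{I}=R^{-1}\sum_rI_F^{\tau_r}$. There is a Markov kernel $\mathcal{S}$ from $\mathbb{R}^d$ to the space of $R$ records such that, for each $G\in\GM$ for which $\beta=\beta(G,F)$ satisfies $|\beta|\leq\rho$,
$$d_{TV}\Big(\mathcal{S}\,N\big(\sqrt{R}\beta,\overline{I}^{-1}\big),\ \bigotimes_{r=1}^RP_G^{\tau_r}\Big)\lesssim R^{-1/10}.$$
\end{thm}

\begin{proof}
Under a measure $\mathbb{Q}_0$, let the records be independent with laws $P_F^{\tau_r}$, and let $\zeta$ be an independent standard normal vector. Put
$$U_0=\frac{1}{\sqrt{R}}\sum_{r=1}^RV_F(Z_r)+\sqrt{\nu}\,\zeta,\qquad U=(\overline{I}+\nu\Id)^{-1}U_0.$$
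Let $\mathcal{S}$ be the conditional law of the records given $U$ under $\mathbb{Q}_0$. Let $\mathbb{Q}_\beta$ be the probability measure whose density with respect to $\mathbb{Q}_0$ is proportional to $\exp(\sqrt{R}\,\beta\cdot U_0)$. This density is a function of $U$, so $\mathcal{S}$ is also the conditional law of the records given $U$ under $\mathbb{Q}_\beta$.

Under $\mathbb{Q}_\beta$, the records and $\zeta$ are independent, and $\zeta$ has law $N(\sqrt{\nu R}\,\beta,\Id)$. The density of record $r$ with respect to $P_F^{\tau_r}$ is
\begin{equation}
e^{\beta\cdot V_F}\big/\,\E_F^{\tau_r}[e^{\beta\cdot V_F}]=1+\beta\cdot V_F+O^*(\rho^2).\label{eq:Tilt}
\end{equation}
By (\ref{eq:Lin}) and Lemma \ref{lem:Env}(ii), the squared Hellinger distance between its law and $P_G^{\tau_r}$ is $O^*(\rho^4)$. So the joint law of the records under $\mathbb{Q}_\beta$ is within $O^*(\sqrt{R}\rho^2)=O^*(R^{-3/10})$ of $\bigotimes_rP_G^{\tau_r}$.

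It remains to approximate the law of $U$ under $\mathbb{Q}_\beta$. By (\ref{eq:Tilt}) and Lemma \ref{lem:Score}, $V_F(Z_r)$ has mean $I_F^{\tau_r}\beta+O^*(\rho^2)$ and covariance matrix $I_F^{\tau_r}+O^*(\rho)$. Lemma \ref{lem:CLT}, with $\Gamma=\nu\Id$ and $\Sigma=\overline{I}+\nu\Id$, shows that the law of $U_0$ is within $O^*(R^{-1/10})$ of $N(\sqrt{R}\,\Sigma\beta,\Sigma)$. Hence the law of $U$ is equally close to $N(\sqrt{R}\beta,\Sigma^{-1})$. By (\ref{eq:Gauss}), the latter is within $O^*(\nu)$ of $N(\sqrt{R}\beta,\overline{I}^{-1})$. A Markov kernel does not increase the total variation distance, and the result follows.
\end{proof}

\section{Undoing the stopping rules}\label{sec:Undo}

For a series of trials of fixed length $m$, we have $\overline{I}=\Id$ in Theorem \ref{thm:Rec}. So our task is to produce, from the summaries alone, a vector with law close to $N(\sqrt{R}\beta,\Id)$. We know that each trial carries at least the information $\Id$, but we do not know in advance how much more. The following deterministic lemma deals with this. Its recursion is an online gradient descent, and its proof uses the standard energy argument for that method (\cite{Z03}).

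\begin{lem}\label{lem:Track}
Let $I_1,\ldots,I_\ell$ be symmetric matrices with $\Id\preceq I_j\preceq\lambda\Id$, and let $0<\eta\leq1/\lambda$. Put
\begin{equation}
W_1=0,\qquad W_{j+1}=W_j+\eta(\Id-I_jW_j).\label{eq:Track}
\end{equation}
Then $\|W_j\|\leq1$ for all $j$, and
$$\Big\|\frac{1}{\ell}\sum_{j=1}^\ell W_j^\top I_j-\Id\Big\|\leq\frac{1}{\eta\ell},\qquad\frac{1}{\ell}\sum_{j=1}^\ell W_j^\top I_jW_j\preceq\big(1+\eta(1+\lambda)^2\big)\Id.$$
\end{lem}

\begin{proof}
Since $\|\Id-\eta I_j\|\leq1-\eta$, the bound $\|W_j\|\leq1$ follows by induction. Summing (\ref{eq:Track}) gives $\sum_j(\Id-I_jW_j)=W_{\ell+1}/\eta$, and the second claim follows by transposition.

Let $u$ be a unit vector, and put $w_j=W_ju$. Then $2w_j\cdot u\leq1+|w_j|^2\leq1+w_j^\top I_jw_j$. Therefore
\begin{eqnarray*}
|w_{j+1}|^2&\leq&|w_j|^2+2\eta\big(w_j\cdot u-w_j^\top I_jw_j\big)+\eta^2(1+\lambda)^2\\
&\leq&|w_j|^2+\eta\big(1-w_j^\top I_jw_j\big)+\eta^2(1+\lambda)^2.
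\end{eqnarray*}
Sum over $j$, and use $w_1=0$, to obtain the last claim.
\end{proof}

\begin{thm}\label{thm:Main}
For each $\kappa\geq1$, there is a constant $c>0$ such that the following holds for all sufficiently large $R$, with $M=c\sqrt{\log R}$. There is a Markov kernel, depending only on $R$ and $\kappa$, which maps $(Z_1,\ldots,Z_R)$ to $Y\in\mathbb{R}^R$ in such a way that, for each $G\in\GM$ and each design,
$$d_{TV}\left(Y,\big(G*N(0,1)\big)^{\otimes R}\right)\leq R^{-1/11}.$$
Moreover, the joint law of $(Z_1,\ldots,Z_{R_0})$ and $Y$ is within $R^{-1/11}$ of the product of the law of $(Z_1,\ldots,Z_{R_0})$ and $(G*N(0,1))^{\otimes R}$.
\end{thm}

\begin{proof}
We first describe the kernel. Compute the pilot estimate $F$, and put $V_r=V_F(Z_r)$. After the first $R_0$ trials, form $\ell=\lfloor(R-R_0)/b\rfloor$ consecutive blocks $\mathcal{B}_1,\ldots,\mathcal{B}_\ell$ of $b=\lfloor\sqrt{R}\rfloor$ trials each. Note that $1\leq R/(b\ell)\leq1+3R^{-1/8}$.

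Let $\widehat{I}_j$ be obtained from $b^{-1}\sum_{r\in\mathcal{B}_j}V_rV_r^\top$ by raising all eigenvalues below $1$ to $1$. Then $\Id\preceq\widehat{I}_j\preceq\Lambda^6\Id$. Define $W_j$ by (\ref{eq:Track}), with these matrices and with $\eta=R^{-1/4}$. By Lemma \ref{lem:Track},
$$\widehat{Q}:=\frac{R}{b\ell}\cdot\frac{1}{\ell}\sum_{j=1}^\ell W_j^\top\widehat{I}_jW_j\preceq(1+3R^{-1/8})(1+4\Lambda^{12}R^{-1/4})\Id\preceq(1+\nu)\Id.$$
Thus $\Gamma=(1+2\nu)\Id-\widehat{Q}$ satisfies $\Gamma\succeq\nu\Id$. With an independent standard normal vector $\zeta$, put
\begin{equation}
U=\frac{\sqrt{R}}{b\ell}\sum_{j=1}^\ell\sum_{r\in\mathcal{B}_j}W_j^\top V_r+\Gamma^{1/2}\zeta.\label{eq:U}
\end{equation}
Apply to $U$ the kernel of Theorem \ref{thm:Rec} for $F$ and the design in which every trial stops at time $1$. Let $Y$ consist of the endpoints of the $R$ resulting paths. No step uses the actual design.

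For the analysis, condition on $\mathcal{F}_{R_0}$, and assume that $\beta=\beta(G,F)$ satisfies $|\beta|\leq\rho$. By Lemma \ref{lem:Pilot}, this holds w.h.p. Put $\overline{I}_j=b^{-1}\sum_{r\in\mathcal{B}_j}I_F^{\tau_r}$. By (\ref{eq:Mom}) and the Azuma--Hoeffding inequality, w.h.p.\ $b^{-1}\sum_{r\in\mathcal{B}_j}V_rV_r^\top=\overline{I}_j+O^*(R^{-1/4})$ for all $j$. Raising the eigenvalues is the projection, in the Frobenius norm, onto the convex set $\{I:I\succeq\Id\}$, which contains $\overline{I}_j$. Hence w.h.p.
\begin{equation}
\max_j\|\widehat{I}_j-\overline{I}_j\|\lesssim R^{-1/4}.\label{eq:Block}
\end{equation}

The matrix $W_j$ is determined by the blocks before $\mathcal{B}_j$. So the vectors
$$\xi_r=\frac{\sqrt{R}}{b\ell}W_j^\top\big(V_r-\E[V_r\mid\mathcal{F}_{r-1}]\big),\qquad r\in\mathcal{B}_j,$$
are martingale differences, and $|\xi_r|\lesssim R^{-1/2}$. By (\ref{eq:Mom}),
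$$U=\sqrt{R}\beta+\sum_r\xi_r+\Delta+\Gamma^{1/2}\zeta,\qquad\Delta=\sqrt{R}\Big(\frac{1}{\ell}\sum_jW_j^\top\overline{I}_j-\Id\Big)\beta+O(R^{-9}).$$
By (\ref{eq:Block}) and Lemma \ref{lem:Track}, w.h.p.
$$|\Delta|\lesssim\sqrt{R}\rho\left(R^{-1/4}+\frac{1}{\eta\ell}\right)\lesssim R^{-3/20}.$$
Again by (\ref{eq:Mom}), the sum of the conditional covariance matrices of the $\xi_r$ is
$$Q=\frac{R}{b\ell}\cdot\frac{1}{\ell}\sum_jW_j^\top\overline{I}_jW_j+O^*(\rho),$$
so that $\|Q-\widehat{Q}\|\lesssim R^{-1/4}$ w.h.p., by (\ref{eq:Block}).

Lemma \ref{lem:CLT} therefore applies with $\Sigma=(1+2\nu)\Id$. Together with (\ref{eq:Gauss}), it shows that the conditional law of $U$ is within $O^*(R^{-1/10})$ of $N(\sqrt{R}\beta,\Id)$. By Theorem \ref{thm:Rec}, the conditional law of $Y$ is within $O^*(R^{-1/10})$ of $(G*N(0,1))^{\otimes R}$. Since $1/10-1/11>1/200$, both claims follow upon integrating over $\mathcal{F}_{R_0}$.
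\end{proof}

For an arbitrary law $G$, condition on the event that all effects lie in $[-M,M]$. This preserves (a), (b), and (c), with $G$ replaced by its conditional law on $[-M,M]$. So both claims of Theorem \ref{thm:Main} hold for every $G$ with the bound
\begin{equation}
R^{-1/11}+3R\,G\big(\mathbb{R}\setminus[-M,M]\big).\label{eq:Tail}
\end{equation}
We use this to include the normal random-effects model with unknown heterogeneity.

\begin{thm}\label{thm:Normal}
Fix $\kappa$, $M_0$, and $v_1$. For all sufficiently large $R$, there is a Markov kernel which maps $(Z_1,\ldots,Z_R)$ to $Y\in\mathbb{R}^R$ in such a way that
$$d_{TV}\left(Y,\big(G*N(0,1)\big)^{\otimes R}\right)\leq6R^{-1/11}$$
for each design and each $G=G_0*N(0,v)$ with $G_0\in\mathcal{G}_{M_0}$ and $0\leq v\leq v_1$.
\end{thm}

\begin{proof}
Put $w=c^2/16$, and call $v_0\geq0$ {\em suitable} if $0\leq v-v_0\leq w$. For suitable $v_0$, we may write $\theta_r$ as the sum of a variable $\theta_r'$ with law $G_0*N(0,v-v_0)$ and an independent $N(0,v_0)$ variable. For large $R$, we have $|\theta_r'|>M$ with probability at most $R^{-3}$. Put
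$$\widetilde{t}=\frac{(1+v_0)t}{1+v_0t},\qquad\widetilde{B}_r(\widetilde{t})=\frac{\sqrt{1+v_0}}{1+v_0t}B_r(t).$$
A computation of means and covariances shows that, given $\theta_r'$, the process $\widetilde{B}_r$ is a Brownian motion with drift $\theta_r'/\sqrt{1+v_0}$. The time change maps $[1,\kappa]$ into itself and fixes $1$. It maps rules to rules and summaries to summaries, and $B_r(1)=\sqrt{1+v_0}\,\widetilde{B}_r(1)$. Theorem \ref{thm:Main} and (\ref{eq:Tail}) thus provide a kernel $\mathcal{K}_{v_0}$ for which both claims of that theorem hold with the bound $R^{-1/11}+3R^{-2}$, whenever $v_0$ is suitable.

We now estimate $v$. Let $(\widehat{G}_0,\widehat{v})$ maximize the likelihood of the first $R_0$ summaries over the compact set $\Theta=\mathcal{G}_{M_0}\times[0,v_1]$. For $p\in\Theta$, write $h_p$ for the corresponding function in (\ref{eq:Lik}). It is jointly continuous in $(p,t,s)$, and
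$$h_p(t,s)\leq\exp\left(M_0|s|+\frac{v_1\kappa}{1+v_1\kappa}\cdot\frac{s^2}{2t}\right).$$
Under zero drift, $\sup_{1\leq t\leq\kappa}B(t)^2/t$ has exponential moments of all orders below $1/2$. Hence $\sup_{p}\sup_{1\leq t\leq\kappa}h_p(t,B(t))$ is integrable.

Let $p,p'\in\Theta$ have different variance components. Then the associated laws differ, since a nondegenerate normal convolution has unbounded support. As $\sqrt{h_ph_{p'}}$ is a supermartingale under zero drift, $\E_0^\tau[\sqrt{h_ph_{p'}}]$ is at most its value for the rule $T=1$, which is less than $1$. By dominated convergence, there are neighborhoods $\mathcal{U}$ of $p$ and $\mathcal{U}'$ of $p'$, and a number $\varrho<1$, such that
$$\E_0^\tau\Big[\big(\sup_{\mathcal{U}}h\cdot\sup_{\mathcal{U}'}h\big)^{1/2}\Big]\leq\varrho\qquad\text{for all rules }\tau.$$
If the true parameter $p_*$ lies in $\mathcal{U}$, the maximizer can lie in $\mathcal{U}'$ only if $\prod_{r\leq R_0}(\sup_{\mathcal{U}'}h(Z_r)/h_{p_*}(Z_r))^{1/2}\geq1$. By successive conditioning and Markov's inequality, this has probability at most $\varrho^{R_0}$. Finitely many sets $\mathcal{U}\times\mathcal{U}'$ cover the pairs whose variance components differ by at least $w/4$. So $|\widehat{v}-v|\leq w/4$ w.h.p.

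Let $\widehat{v}_0$ be the largest multiple of $w/4$ not exceeding $\max(\widehat{v}-w/4,0)$, and apply $\mathcal{K}_{\widehat{v}_0}$. W.h.p., $\widehat{v}_0$ is suitable. At most five multiples of $w/4$ are suitable, and $\widehat{v}_0$ depends only on $Z_1,\ldots,Z_{R_0}$. Summing the second claim of Theorem \ref{thm:Main} over these values gives the result.
\end{proof}

Some comments on these results are in order.
\begin{enumerate}
\item Any test, confidence set, or prediction interval that is valid for $R$ independent trials of length $m$ may be applied to $\sigma Y_1/\sqrt{m},\ldots,\sigma Y_R/\sqrt{m}$. Its level, power, and coverage change by at most the stated error. This applies equally to the mean effect, to the heterogeneity, and to the estimation of $G$ itself.

\item The output behaves like a new series of trials. It serves for inference on $G$, and $Y_r$ is not an estimate of the particular effect $\theta_r$.

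\item In the setting of Theorem \ref{thm:Main}, the mean of $G$ is a known affine function of $\beta(G,F)$. For inference on the mean, the explicit statistic (\ref{eq:U}) can be used directly, and the rebuilding step is not needed.

\item One cannot ask for synthetic trials of length $(1+\varepsilon)m$ with $\varepsilon>0$ fixed. Indeed, all actual trials may stop at $m$, and, for $G$ a point mass, this would reduce the variance of a normal observation with unknown mean.
\end{enumerate}

\section{A frequentist stopping rule principle}\label{sec:Oracle}

Theorem \ref{thm:Main} matches the information that every design is guaranteed to provide. We now show that, for prespecified designs, all the available information can be used without knowing the design.

A {\em decision problem} consists of a measurable space $\mathbb{D}$ and a nonempty set $\mathcal{L}$ of pairs $(G,L)$, where $G\in\GM$ and $L$ is a measurable map of $\mathbb{D}$ into $[-1,1]$. It may depend on $R$. The risk of a randomized procedure $D$ under a prespecified design $\boldsymbol{\tau}$ is
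$$\mathcal{R}(D,\boldsymbol{\tau})=\sup_{(G,L)\in\mathcal{L}}\E_G^{\boldsymbol{\tau}}[L(D)].$$
Let $\mathcal{R}^*(\boldsymbol{\tau})$ be the infimum of this risk over all randomized procedures that use the full records. This is the minimax risk of an oracle who knows the design and the raw data.

\begin{thm}\label{thm:Oracle}
Let $c$ and $M$ be as in Theorem \ref{thm:Main}, and let $R$ be sufficiently large in terms of $\kappa$. For each decision problem, there is a randomized procedure $D^*$, which uses only $Z_1,\ldots,Z_R$, such that
$$\mathcal{R}(D^*,\boldsymbol{\tau})\leq\mathcal{R}^*(\boldsymbol{\tau})+R^{-1/11}\qquad\text{for all prespecified designs }\boldsymbol{\tau}.$$
\end{thm}

\begin{proof}
Let $F\in\mathcal{N}$, and let $I\succeq\Id/2$ be a symmetric matrix with entries in $R^{-1}\mathbb{Z}$. Consider the decision problem restricted to the pairs $(G,L)$ with $|\beta(G,F)|\leq\rho$, in which the data are one observation with law $N(\sqrt{R}\beta(G,F),I^{-1})$. Let $\mathcal{R}(F,I)$ be its minimax risk, and choose a procedure $D_{F,I}$ that attains this value up to $1/R$. If there are no such pairs, $D_{F,I}$ is arbitrary. Only countably many choices are made, so no problem of measurability arises.

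To define $D^*$, compute the pilot estimate $F$, and put $V_r=V_F(Z_r)$. For $r>R_0$, let $\epsilon_r$ be independent Bernoulli variables with mean $p=R^{-1/8}$. Let $\widehat{I}$ be the matrix
$$\frac{1-p}{pR}\sum_{r>R_0}\epsilon_rV_rV_r^\top,$$
with its entries rounded down to $R^{-1}\mathbb{Z}$. If $\widehat{I}\succeq\Id/2$ fails, take a fixed decision. Otherwise, with an independent standard normal vector $\zeta$, apply $D_{F,\widehat{I}}$ to
$$U=\widehat{I}^{-1}\Big(\frac{1}{\sqrt{R}}\sum_{r>R_0}(1-\epsilon_r)V_r+\sqrt{\nu}\,\zeta\Big).$$

Fix $\boldsymbol{\tau}$ and $(G,L)\in\mathcal{L}$. Put
$$\beta=\beta(G,F),\qquad\overline{I}=\frac{1}{R}\sum_{r=1}^RI_F^{\tau_r},\qquad I^\circ=\frac{1}{R}\sum_{r>R_0}(1-\epsilon_r)I_F^{\tau_r}.$$
We claim that w.h.p.
\begin{equation}
|\beta|\leq\rho,\qquad\|\widehat{I}-I^\circ\|\lesssim R^{-3/8},\qquad\|I^\circ-\overline{I}\|\lesssim R^{-1/8}.\label{eq:Good}
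\end{equation}
The first bound is Lemma \ref{lem:Pilot}. Given the first $R_0$ trials, the matrices $p^{-1}(1-p)\epsilon_rV_rV_r^\top-(1-\epsilon_r)I_F^{\tau_r}$ are independent and of norm $O^*(1/p)$. By (\ref{eq:Mom}), their means are $O^*(\rho)$. So the second bound follows from the Azuma--Hoeffding inequality. The third holds because w.h.p.\ only $O(R^{7/8})$ terms of $\overline{I}$ are missing from $I^\circ$. Note that (\ref{eq:Good}) implies $\widehat{I}\succeq\Id/2$ and $\|\widehat{I}\|\lesssim1$.

Condition on the first $R_0$ trials, on the $\epsilon_r$, and on the trials with $\epsilon_r=1$, and assume (\ref{eq:Good}). Since the design is prespecified, the other records remain independent with laws $P_G^{\tau_r}$. By (\ref{eq:Mom}) and (\ref{eq:Good}), the vector $R^{-1/2}\sum_{r>R_0}(1-\epsilon_r)V_r$ has mean $\sqrt{R}\,\widehat{I}\beta+O^*(R^{-11/40})$ and covariance matrix $\widehat{I}+O^*(R^{-3/8})$. By Lemma \ref{lem:CLT} and (\ref{eq:Gauss}), the law of $U$ is within $O^*(R^{-1/10})$ of $N(\sqrt{R}\beta,\widehat{I}^{-1})$. Hence the conditional expectation of $L(D^*)$ is at most $\mathcal{R}(F,\widehat{I})+O^*(R^{-1/10})$.

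On the other hand, for each $G'\in\GM$, (\ref{eq:Good}) and (\ref{eq:Gauss}) show that $N(\sqrt{R}\beta(G',F),\widehat{I}^{-1})$ is within $O^*(R^{-1/8})$ of $N(\sqrt{R}\beta(G',F),\overline{I}^{-1})$. Composing an arbitrary procedure of the oracle with the kernel of Theorem \ref{thm:Rec} for $F$ and $\boldsymbol{\tau}$, we obtain
$$\mathcal{R}(F,\widehat{I})\leq\mathcal{R}^*(\boldsymbol{\tau})+O^*(R^{-1/10}).$$
Combine the two bounds and integrate. The failure of (\ref{eq:Good}) contributes $O(R^{-2})$.
\end{proof}

Two comments clarify the scope of Theorem \ref{thm:Oracle}.
\begin{enumerate}
\item The loss may contain a benchmark that depends on $G$, and several losses may be attached to the same $G$. For example, fix a real functional of $G$, numbers $\alpha,\alpha'\in[0,1]$, and target lengths $l(G)$. Attach to each $G$ the indicator of noncoverage minus $\alpha$, and the indicator of a length exceeding $l(G)$ minus $\alpha'$. Under each prespecified design for which the oracle can meet both requirements for all $G$, the single interval $D^*$ meets them up to $R^{-1/11}$.

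\item Bayes procedures do not use the design either. However, a least favorable prior in general depends on it, so Theorem \ref{thm:Oracle} is not a consequence of the likelihood principle.
\end{enumerate}

\section{The limits of undoing}\label{sec:Limits}

In this section, $n=2m$, and there is one interim analysis, at $m$. The obstruction comes from a single trial, in which a change of the rule can hide a change of the effect. For $\varepsilon\geq0$ and $u\in\mathbb{R}$, put
$$\psi_{\varepsilon,u}(x)=\tfrac{1}{2}\big(1+\tanh(\varepsilon(7u-4x))\big).$$
Let $u$ have law $N(\varepsilon,1)$, and let $B$ have drift $u$. Stop at time $1$ with probability $\psi_{\varepsilon,u}(B(1))$, and at time $2$ otherwise. Let $\Pi_\varepsilon$ be the resulting law of $(T,B(T))$.

\begin{lem}\label{lem:Hide}
As $\varepsilon\to0$, we have $d_{TV}(\Pi_\varepsilon,\Pi_0)=O(\varepsilon^2)$.
\end{lem}

\begin{proof}
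For $\varepsilon=0$, $T$ is independent of $(u,B)$. The density of the law of $(u,B,T)$ with respect to its law for $\varepsilon=0$ is
$$e^{\varepsilon u-\varepsilon^2/2}\big(1\pm\tanh(\varepsilon(7u-4B(1)))\big)=1+\varepsilon\big(u\pm(7u-4B(1))\big)+O(\varepsilon^2),$$
with the plus sign if $T=1$, and with the remainder measured in $L^1$. For $\varepsilon=0$, we have $\E[u\mid B(1)]=B(1)/2$, $\E[u\mid B(2)]=B(2)/3$, and $\E[B(1)\mid B(2)]=B(2)/2$. Hence
$$\E[8u-4B(1)\mid B(1)]=0\qquad\text{and}\qquad\E[-6u+4B(1)\mid B(2)]=0.$$
So the term of first order vanishes after conditioning on $(T,B(T))$.
\end{proof}

\begin{thm}\label{thm:Limits}
There is a constant $\varepsilon_0>0$ such that, for all sufficiently large $R$ and each Markov kernel from $(Z_1,\ldots,Z_R)$ to $Y\in\mathbb{R}^R$, the inequality
$$d_{TV}\left(Y,\big(G*N(0,1)\big)^{\otimes R}\right)\geq\varepsilon_0$$
holds in each of the following cases:
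\begin{itemize}
\item[(i)] for some $G$ supported on $[-3\sqrt{\log R},3\sqrt{\log R}]$ and some prespecified rule shared by all trials,
\item[(ii)] for some point mass $G$ in $[-1,1]$, if, instead of (c), the trials are run simultaneously and are stopped together by a suitable rule applied to the pooled interim data.
\end{itemize}
\end{thm}

\begin{proof}
In each case, we construct two mixtures of pairs consisting of a law $G$ and a design. If a kernel has error at most $e$ for all pairs, then the distance between the two mixed target laws is at most $2e$ plus the distance between the two mixed laws of the summaries. The mixtures are indexed by $\varepsilon'\in\{0,\varepsilon\}$, where $\varepsilon>0$ is a small constant, and the mixing variable $u$ has law $N(\varepsilon',1)$. Values of $u$ for which $G$ violates the support condition have probability $o(1)$ as $R\to\infty$.

For (i), put $x=2\sqrt{\log R}$ and
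$$G=\Big(1-\frac{\varepsilon^2}{R}\Big)\delta_{-x}+\frac{\varepsilon^2}{R}\,\delta_{x+u}.$$
Each trial stops at time $1$ if $B(1)\leq0$, and otherwise it does so with probability $\psi_{\varepsilon',u}(B(1)-x)$. Call a trial exceptional if its effect is $x+u$. With probability $1-o(1)$, the trials with $B(1)>0$ are exactly the exceptional ones.

There are two or more exceptional trials with probability at most $\varepsilon^4$, and there is exactly one with probability at most $\varepsilon^2$. In the latter case, the law of $(T,B(T)-xT)$ for this trial is within $o(1)$ of $\Pi_{\varepsilon'}$. Up to $o(1)$, the joint law of the other summaries does not depend on $(\varepsilon',u)$. By Lemma \ref{lem:Hide}, the two mixed laws of the summaries are at distance $O(\varepsilon^4)+o(1)$.

Under the mixed target law, consider the event that exactly one coordinate is positive and that it exceeds $x$. Its probability is $\varepsilon^2e^{-\varepsilon^2}\Phi(\varepsilon'/\sqrt{2})+o(1)$, with $\Phi$ the standard normal distribution function. For small $\varepsilon$, the two probabilities differ by at least $\varepsilon^3/5-o(1)$. So $2e\geq\varepsilon^3/5-O(\varepsilon^4)-o(1)$, which proves (i).

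For (ii), let $G$ be the point mass at $u/\sqrt{R}$. Then $\overline{B}=R^{-1/2}\sum_rB_r$ is a Brownian motion with drift $u$. Stop all trials at time $1$ with probability $\psi_{\varepsilon',u}(\overline{B}(1))$. The processes $B_r-R^{-1/2}\overline{B}$ are independent of $(u,\overline{B},T)$, with a joint law that does not depend on $\varepsilon'$. So the mixed laws of the summaries are at distance $O(\varepsilon^2)$, by Lemma \ref{lem:Hide}. Under the mixed target law, the sum of the coordinates is positive with probability $\Phi(\varepsilon'/\sqrt{2})$. Hence $2e\geq\varepsilon/4-O(\varepsilon^2)-o(1)$.
\end{proof}

\section{Connections with weighted sample means}\label{sec:Weights}

The usual pooled estimators have the form $\sum_rw_r\widehat{\mu}_r$, where the weights are nonnegative, sum to $1$, and are equal for trials of equal length. The weights may otherwise depend on all the data. We call these estimators {\em weighted sample means}. They include the plain average, the inverse variance estimator, and the estimator of DerSimonian and Laird \cite{DL86}. The next result shows that none of them can replace the constructions above.

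\begin{thm}\label{thm:Weights}
Let $n=2m$, and let $G$ have bounded support and not be a point mass. There is a rule with one interim analysis, at $m$, such that, if all trials use it, all weighted sample means converge almost surely, as $R\to\infty$, to the same limit, which differs from the mean effect.
\end{thm}

\begin{proof}
We use standardized units. Let $\overline{\theta}$ be the mean of $G$, and put $X=B(1)$ and $g(x)=\E[\theta\mid X=x]$. The function $g$ is bounded, and its derivative $\mathrm{Var}[\theta\mid X=x]$ is positive. So $1$, $X$, and $g(X)$ are linearly independent, and there is a bounded Borel map $\chi$ with
$$\E[\chi(X)]=0,\qquad\E[\chi(X)(X-\overline{\theta})]=1,\qquad\E[\chi(X)(g(X)-\overline{\theta})]=-3.$$
For small $\varepsilon>0$, stop at time $1$ with probability $1/2+\varepsilon\chi(X)$. Then both lengths have probability $1/2$, and $\E[(X-\overline{\theta})1_{\{T=1\}}]=\varepsilon$. Since $\E[B(2)\mid X]=X+g(X)$,
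$$\E\big[(B(2)/2-\overline{\theta})1_{\{T=2\}}\big]=-\frac{\varepsilon}{2}(1-3)=\varepsilon.$$
By the law of large numbers, the average of the sample means tends to $\overline{\theta}+2\varepsilon$ both among the stopped trials and among the completed trials. Each weighted sample mean is a convex combination of these two averages.
\end{proof}

In this example, the stopped and the completed trials agree on average, so that a comparison of their mean results gives no warning of the bias.

\section{Concluding remarks}\label{sec:Con}

We have considered a long series of consecutive trials with normal outcomes of known variance and a bounded ratio between the maximal and the minimal length. For standardized effects bounded by $c\sqrt{\log R}$, the reported lengths and sample means can be converted into a data set that is indistinguishable, in the limit, from a series of trials without interim analyses. This requires no knowledge of the stopping rules, even if they are chosen in the light of earlier trials. The conversion is also possible in the normal random-effects model with bounded parameters. For bounded effects and prespecified rules, knowledge of the rules is asymptotically without value in every decision problem about $G$ with bounded loss.

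These results are asymptotic in the number of trials. The constant $c$ that our proof provides is very small, the exponent $1/11$ has not been optimized, and we make no claim about the small numbers of trials found in a typical meta-analysis. Nor do we claim that the kernel of Theorem \ref{thm:Rec} can be sampled efficiently. We have also assumed that all trials are reported, and that a rule has no access to the effect of its own trial other than through the outcomes. Publication bias is therefore outside our model.

Theorems \ref{thm:Main} and \ref{thm:Limits} determine the order of the admissible range of the effects, but not the critical constant. We also leave open whether the upper bound on the length of the trials can be removed from Theorem \ref{thm:Main}.

\end{document}
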